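# The Optimal Tradeoff between Privacy Preservation and Byzantine-Robustness under Arbitrary Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized learning must withstand curious agents, who pool what they see, and Byzantine agents, who send arbitrary messages. We determine the smallest learning error compatible with both threats, for every network and every pattern of collusion. The agents have private links and a public channel, and we make no cryptographic assumptions. For strongly convex costs, $N$ agents and $b<N/3$ Byzantine agents, the optimal error is

$$\Theta\left(\frac{b^2\zeta^2}{\mu N^2}+\frac{\vartheta DM^2}{\mu N^2S^2\epsilon^2}\right)$$

whenever the data heterogeneity $\zeta$ exceeds the privacy noise of a single agent. Here $\vartheta$ is the Lovász number of the overlap graph of the groups that curious and Byzantine agents can together cut off. The main step is a protocol that generates optimally correlated privacy noise even when entire groups are Byzantine. It rests on an ordered audit, which attributes any distortion of the noise to a group that is already compromised. A second protocol has polynomial cost and is optimal on fully connected networks. On some networks, facing both threats costs $\Omega(N)$ times the sum of their separate costs.

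## I. Introduction

In decentralized learning, agents train a common model by exchanging messages over a network. These messages may reveal private data, and some of them may be forged. The usual defense against the first threat is to add noise. The usual defense against the second is to discard messages that look unusual.

Ye, Zhu and Ling [1] studied the combination of these defenses. They proved an upper bound in which privacy noise magnifies the error caused by Byzantine agents, and argued that the tradeoff is essential. Their analysis concerns one family of algorithms and allows all agents to collude. It leaves open what the best algorithm can achieve, and how the answer depends on the network and on who may collude.

Limited collusion changes the problem. Agents can then use secretly correlated noise that largely cancels in the sum. But Byzantine agents take part in generating this noise, and can destroy the cancellation.

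Standard verification does not solve this problem. A value that must be hidden from everyone outside a small group has no honest holder if the whole group is Byzantine. Such a group can lie about the value afterwards, and can make innocent agents look responsible. Nor can we exclude everyone under suspicion, because an innocent agent may be the only protection of a neighbor's privacy. We show how to overcome these obstacles at no cost in the order of the learning error.

### A. Our Contributions

**C1)** We give a protocol that generates optimally correlated noise under Byzantine attacks, for any network and collusion pattern. It always terminates, and it needs no honest member in any particular group (Theorem 1).

**C2)** We combine this noise with a running test on individual messages. The resulting algorithm needs no smoothness and tolerates omniscient attacks (Theorem 2).

**C3)** We prove a matching lower bound for all algorithms. It identifies the networks on which the tradeoff is essential (Theorem 3 and Corollary 1).

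**C4)** We give a version with polynomial cost. It is optimal on fully connected networks for any number of curious agents.

The bounds match in the range (5) below. The general protocol is an information-theoretic construction and is not efficient.

### B. Related Works

**Privacy Preservation.** Masks that cancel across links reveal only the sums over connected groups of non-colluding agents [2]. They are combined with differential privacy in [3], [4]. For trust graphs without Byzantine agents, Ghazi et al. [5] bound the error between a packing number and a fractional covering number. Our parameter lies between these two. Our lower bound uses the conditional independence of inputs given a transcript, as in [6].

**Byzantine-Robustness.** Robust aggregation on graphs is studied in [7], [8]. Our running test adapts the idea of Alistarh, Allen-Zhu and Li [9]. The heterogeneity term of our lower bound is the standard indistinguishability argument; see [10].

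**Both Threats.** Allouah et al. [11] give upper and lower bounds when each worker must protect itself against everyone. The closest work is CafCor [12], which combines canceling noise with robust aggregation. It assumes secrets between all pairs of workers, and its coalition consists of a server and the Byzantine workers. Giskard [13] uses multi-party computation to add noise after robust aggregation.

Our protocols use two established cryptographic techniques, cut-and-choose and dispute control [14]. Lemma 1 is an ordered variant of the fact that conditional laws determine a positive joint law [15].

### C. Paper Organization

Section II states the problem and Section III gives the algorithms. Section IV states their guarantees. Section V establishes the optimal tradeoff, and Section VI evaluates it on examples. Section VII concludes. The proofs are in the supplementary material.

## II. Problem Statement

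The agents $\mathcal N=\{1,\dots,N\}$ communicate in synchronous rounds over a known undirected graph $\mathcal G$. A message on a link is seen only by its endpoints. There is also a *public channel*, on which any agent can broadcast, and which supplies fresh fair bits on request. Messages may contain real numbers. Missing or malformed messages are read as zero.

Agent $n$ holds $S$ samples $\xi_{n,i}$. Its cost is $f_n(x)=\frac1S\sum_i f(x;\xi_{n,i})$, defined on a compact convex set $\mathcal X\subset\mathbb R^D$. There are two threats.

1) **Curious agents.** Each agent $n$ specifies a family $\mathcal C_n$ of coalitions $C\subseteq\mathcal N\setminus\{n\}$ that it distrusts, with $\emptyset\in\mathcal C_n$. The case of "$t$ curious agents" takes all coalitions of size at most $t$.

2) **Byzantine agents.** An unknown set $\mathcal B$, fixed in advance with $|\mathcal B|\le b<N/3$, sends arbitrary messages.

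Write $\mathcal R=\mathcal N\setminus\mathcal B$ and $f=\frac1{|\mathcal R|}\sum_{n\in\mathcal R}f_n$, and let $x^*$ minimize $f$ on $\mathcal X$. An algorithm runs for a bounded number of rounds, and its output $\hat x\in\mathcal X$ is determined by the public transcript. Its *learning error* is $\mathbb E f(\hat x)-f(x^*)$.

For the learning error, attacks may be omniscient: they may depend on everything except future random choices. For privacy, attacks may depend on the joint view of $\mathcal B\cup C$, which includes the public channel.

**Definition 1 (Privacy).** An algorithm is $(\epsilon,\delta)$-private if the following holds for every $n$, every $C\in\mathcal C_n$, every $\mathcal B\not\ni n$ and every attack. For any two inputs that differ in one sample of agent $n$, the two laws of the view of $\mathcal B\cup C$ are within total variation distance $\delta$ of laws $Q,Q'$ satisfying

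$$D_g(Q\|Q')\le g\epsilon^2/2\qquad\text{for all }g>1,$$

where $D_g$ is the Rényi divergence.

This is concentrated differential privacy [16] up to a statistical error $\delta$. For every $\delta'\in(0,1)$, it implies $(\epsilon',\delta'+(1+e^{\epsilon'})\delta)$-differential privacy with $\epsilon'=\epsilon^2/2+\epsilon\sqrt{2\ln(1/\delta')}$. Throughout, $0<\epsilon\le1$.

**Definition 2 (Enclaves).** An *enclave* is the connected component of an agent $n$ in $\mathcal G-(B\cup C)$, for some $C\in\mathcal C_n$ and some $B\not\ni n$ with $|B|\le b$. Let $\mathcal U$ be the family of enclaves.

- $\vartheta$ is the minimum of $\|c\|^2$ over vectors $c$ and unit vectors $(u_U)_{U\in\mathcal U}$ such that $\langle c,u_U\rangle\ge1$ for all $U$, and $u_U\perp u_{U'}$ whenever $U\cap U'=\emptyset$.
- $\tau$ is the minimum of $\sum_np_n$ over $p\in[0,1]^N$ such that $\sum_{n\in U}p_n\ge1$ for all $U$.

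Thus $\vartheta$ is the Lovász number [17] of the graph that joins overlapping enclaves. By Bessel's inequality, $\vartheta$ is at least the size of any family of disjoint enclaves. Taking $c=(\sqrt{p_n})_n$ and its normalized restrictions to the enclaves gives $\vartheta\le\tau\le N$.

**Remark 1.** Suppose $\mathcal G$ is $(2b+1)$-connected and the Byzantine agents act on their own views. Then the public channel can be built from the links. Under these conditions, broadcast [18] and perfectly secure transmission [19] are possible, and secure computation [20] produces fair bits. These constructions use only public values and fresh randomness, so our proofs still apply.

## III. Privacy-Preserving and Byzantine-Robust Decentralized Learning

Each agent broadcasts its gradient plus a *mask*. Individual masks must be small enough to allow testing, and their sum must nearly cancel. A *mask generator* consists of a data-independent setup followed by *draws*. Each draw gives each agent $n$ a scalar $z_n$.

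### A. The Learning Algorithm

With $\mu,M,\zeta$ as in Section IV, set

$$K=(NS)^3,\qquad \sigma=\frac{\sqrt{12}\,M}{S\epsilon},\qquad w_k=\frac{2k}{K(K+1)},$$

$$r_0=6\sigma\sqrt{2D+\ln K},\qquad r=\zeta+r_0,\qquad h=\frac{60(b+1)r}{\mu N}.$$

Given the iterates $x^1,\dots,x^j$, define a seminorm on vector sequences $u=(u^k)$ by

$$\|u\|_{(j)}=\max\left\{\frac1K\Big(\sum_{k\le j}\|u^k\|^2\Big)^{1/2},\ \max_{i\le j,\ x\in\mathcal X}\frac{\big|\sum_{k\le i}w_k\langle u^k,x-x^k\rangle\big|}{h+h^{-1}\sum_{k\le i}w_k\|x-x^k\|^2}\right\}.\tag{1}$$

It measures the accumulated effect of $u$ on the learning process.

**Algorithm 1 (Masked gradient descent).** Run the setup of a mask generator. Fix $x^1\in\mathcal X$ and let $A=\mathcal N$. For $k=1,\dots,K$:

1. Make $D$ draws, giving each agent a vector $z_n^k$.
2. Agent $n$ broadcasts $y_n^k=\nabla f_n(x^k)+\sigma\sqrt K\,z_n^k$.
3. While fewer than $b$ pairs have been removed in total, and some $n,n'\in A$ have $\|y_n-y_{n'}\|_{(k)}>2r$, remove both from $A$.
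4. Set $g^k=\frac1N\sum_{n\in A}y_n^k$ and $x^{k+1}=\mathrm{Proj}_{\mathcal X}\big(x^k-\frac{12}{\mu(k+1)}g^k\big)$.

Output $\hat x=\sum_kw_kx^k$.

### B. The Optimal Mask Generator

Take optimal vectors in Definition 2 and put $\tilde u_U=u_U/\langle c,u_U\rangle$. The generator maintains an ordered family $\mathcal V\subseteq\mathcal U$. Each $U\in\mathcal V$ holds a secret vector $v_U=(v_{U,n})_{n\in U}$. Define

$$z_n(v)=\sum_{U\in\mathcal V:\,n\in U}v_{U,n},\qquad H(v)=\Big\|\sum_{U\in\mathcal V}(\mathbf 1^\top v_U)\tilde u_U\Big\|^2+\sum_nz_n(v)^2+\|v\|^2.\tag{2}$$

Let $\gamma$ be the Gaussian law with density proportional to $e^{-H/2}$. Let $\pi$ be $\gamma$ conditioned on all coordinates lying in $[-L,L]$.

Disjoint enclaves have no cross term in (2). Assigning each term to a common member of the enclaves it involves gives $H=\sum_nH_n$, where $H_n$ depends only on $(v_U)_{U\ni n}$. Put

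$$a_n=\exp\big(-(H_n-\min H_n)/2\big),$$

with the minimum taken over the cube. Let $\Gamma_U\phi$ denote the conditional expectation of $\phi$ under $\pi$, given all vectors except $v_U$.

**Algorithm 2 (Ordered audit).** The parameters are $L,d,m,J$, with $m$ a power of two. Start with $\mathcal V=\mathcal U$. An *epoch* consists of the following steps.

1. **Sample.** Repeat trials until $2m$ are accepted.
   - The first member of each $U\in\mathcal V$ draws $v_U$ uniformly from $[-L,L]^U$. The vector is relayed along a spanning tree of $U$, and each member keeps a copy.
   - The agents vote publicly in the order $1,\dots,N$. Agent $n$ accepts with probability $a_n$, evaluated on its own copies. The first rejection ends the trial.
   - An agent that rejected on its previous $J-1$ turns is *forced*: its vote counts as acceptance.
2. **Open.** Pair the accepted trials, and select one from each pair by a public bit. Enclave by enclave, in order, the members broadcast their copies for all selected trials.
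3. **Audit.** Delete every enclave whose members disagree. If there is none, let $\nu$ be the empirical law of the opened vectors. Delete every $U$ for which
$$\Big|\int(\phi-\Gamma_U\phi)\,d\nu\Big|>\frac1d\tag{3}$$
for some monomial $\phi$ of degree at most $d$ in the coordinates of $(v_{U'}/L)_{U'\le U}$.

If anything was deleted, start a new epoch. Otherwise the setup ends.

In a **draw**, public bits select one of the $m$ unopened trials uniformly. Agent $n$ evaluates $z_n(v)$ on its own copies and adds fresh Gaussian noise of variance $1/N$.

The order in (3) matters. An enclave that opens after $U$ can adapt its claims to what $U$ has revealed, so later vectors are excluded from $\phi$.

### C. A Mask Generator with Polynomial Cost

**Algorithm 3.** Take optimal weights $p$ in Definition 2, a parameter $m$, and $\Lambda=m^{1/5}$. Represent residues modulo $\Lambda$ in $[-\Lambda/2,\Lambda/2)$. Initially all agents and links are retained. An epoch consists of the following steps.

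1. Run $2m$ trials. In each, one endpoint of every retained link sends the other a uniform key in $\mathbb R/\Lambda\mathbb Z$. Each retained agent draws independent centered Gaussians $v_n,v_n'$ of variances $1,p_n$. It broadcasts $v_n+v_n'$, plus the keys it sent, minus the keys it received, modulo $\Lambda$. Let $a$ be the sum of the broadcasts modulo $\Lambda$.
2. Pair the trials, and select one from each pair by a public bit. Both endpoints announce every key of the selected trials.
3. Drop every link whose endpoints disagree. If there is none, remove the keys from each opened broadcast to obtain a residue $c_n$. Drop, with its links, every agent whose average of $c_n^2$ exceeds $3$.

If anything was dropped, start a new epoch. Otherwise the setup ends. A **draw** uses fresh public signs $s_j$, indexed by the unopened trials, and sets

$$z_n=\frac1{\sqrt m}\sum_js_j\big(v_n^{(j)}-a^{(j)}/N\big).$$

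## IV. Learning Error and Privacy Guarantee

**Assumption 1 (Strong convexity).** Each $f(\cdot;\xi)$ is differentiable and $\mu$-strongly convex on $\mathcal X$.

**Assumption 2 (Bounded gradient).** $\|\nabla f(x;\xi)\|\le M$ for all $x\in\mathcal X$ and all $\xi$.

**Assumption 3 (Bounded heterogeneity).** $\|\nabla f_n(x)-\nabla f_{n'}(x)\|\le\zeta$ for all $x\in\mathcal X$ and $n,n'\in\mathcal R$.

Assumption 3 always holds with $\zeta=2M$. Privacy uses only Assumption 2.

### A. Masks and Privacy Guarantee

Call a generator *$(V,\eta)$-accurate* if, under every omniscient attack, the masks of $\mathcal R$ can be coupled with *ideal masks* as follows. The two coincide in all draws with probability at least $1-\eta$. In each draw, conditionally on the past, the ideal masks satisfy

$$\mathbb Ee^{\lambda z_n}\le e^{18\lambda^2}\quad(n\in\mathcal R,\ \lambda\in\mathbb R),\qquad \mathbb E\Big(\sum_{n\in\mathcal R}z_n\Big)^2\le V.\tag{4}$$

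**Theorem 1 (Masks and privacy).** Let Assumption 2 hold. For any $\eta\in(0,1)$ and any number $K$ of iterations, the parameters of either generator can be chosen so that Algorithm 1 is $(\epsilon,\eta)$-private and the following hold.

(a) Algorithm 2 is $(3(\vartheta+b),\eta)$-accurate. Given the setup, its ideal draws are independent, identically distributed centered Gaussian vectors with covariance at most $2I$.

(b) Algorithm 3 is $(O(\tau+b^2),\eta)$-accurate, with $m$ polynomial in $N,K,D$ and $\ln(1/\eta)$.

### B. Learning Error

**Theorem 2 (Learning error).** Let Assumptions 1–3 hold, let $\delta\in(0,1)$, and take $\eta=\min\{\delta,1/K\}$. Algorithm 1 with Algorithm 2 is $(\epsilon,\delta)$-private. Under every attack,

$$\mathbb Ef(\hat x)-f(x^*)\le\frac{C_0}{\mu N^2}\left[b^2\zeta^2+\frac{M^2}{S^2\epsilon^2}\Big(\vartheta D+b^2\big(D+\ln(NS)\big)\Big)\right],$$

where $C_0$ is an absolute constant. With Algorithm 3, the same holds with $\tau$ in place of $\vartheta$.

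Given $p$, the second version uses polynomially many messages, arithmetic operations, gradients and projections. Indeed, the test in step 3 amounts to maximizing isotropic concave quadratics over $\mathcal X$, and each maximization is one projection.

For a single aggregation, the product $b^2D$ can be avoided.

**Proposition 1 (One aggregation).** Let Assumptions 2 and 3 hold, and fix $x\in\mathcal X$ and $\delta>0$. Some $(\epsilon,\delta)$-private algorithm estimates $\nabla f(x)$, under every attack, with mean squared error

$$O\left(\frac{b^2\zeta^2+\sigma^2\big((\vartheta+b)D+b^2\ln N\big)}{N^2}\right).$$

## V. Tradeoff between Privacy Preservation and Byzantine-Robustness

**Theorem 3 (Lower bound).** Suppose $M\sqrt D/(S\epsilon)\le\zeta\le M$. Let $\mathcal X$ be the centered ball of radius $M/(2\mu)$, and let $f(x;\xi)=\frac\mu2\|x-\xi\|^2$ for $\xi\in\mathcal X$. There is $\delta_0=\delta_0(\epsilon,D)>0$ with the following property. For every $(\epsilon,\delta_0)$-private algorithm, some data satisfying Assumption 3 and some attack give

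$$\mathbb Ef(\hat x)-f(x^*)\ge\frac1{\mu N^2}\max\left\{\frac{b^2\zeta^2}8,\ \frac{\vartheta DM^2}{448\,S^2\epsilon^2}\right\}.$$

Applying Theorem 3 with $\zeta/2$ and comparing with Theorem 2 gives the main result.

**Corollary 1 (Optimal tradeoff).** Suppose $0<\delta\le\delta_0$ and

$$\frac{2M\sqrt{D+\ln(NS)}}{S\epsilon}\le\zeta\le2M.\tag{5}$$

For every network, every collusion pattern and every $b<N/3$, the optimal worst-case learning error under Assumptions 1–3 is

$$\Theta\left(\frac{b^2\zeta^2}{\mu N^2}+\frac{\vartheta DM^2}{\mu N^2S^2\epsilon^2}\right),\tag{6}$$

with absolute constants.

Without a heterogeneity assumption, (5) only requires $S\epsilon\ge\sqrt{D+\ln(NS)}$.

Although (6) is a sum, the two threats interact, because $\vartheta=\vartheta_b$ depends on $b$. Facing both costs no more than a constant times the sum of their separate costs exactly when

$$\vartheta_b=O\Big(\vartheta_0+\frac{b^2\zeta^2S^2\epsilon^2}{DM^2}\Big).$$

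In the range (5), Byzantine agents therefore cause two unavoidable kinds of damage. They misreport their data, and they shrink the groups in which other agents hide. Tampering with the noise gains them at most a constant factor beyond this.

## VI. Case Studies

**Fully connected network.** Allow $t$ curious agents and put $s=\max\{1,N-t-b\}$. The smallest enclaves are the sets of size $s$, so $\lfloor N/s\rfloor\le\vartheta\le\tau\le N/s$. In the range (5), Algorithm 3 is therefore optimal, and the error is

$$\Theta\left(\frac{b^2\zeta^2}{\mu N^2}+\frac{DM^2}{\mu NsS^2\epsilon^2}\right).$$

The collusion model of [1] is the case $s=1$.

The factor $s$ is gained even when $s\le b$. In that case $N-b\le t+b$, so no secret can be both hidden from every coalition and recoverable from every set of $N-b$ agents.

**Three hubs.** Let $\mathcal G=K_{3,N-3}$ with $N\ge6$. Take $D\ge\ln(NS)$, and take $\zeta$ at the lower end of (5). Deleting two agents leaves the graph connected, while deleting the three hubs isolates everyone else.

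| Curious agents | Byzantine agents | $\vartheta$ | Optimal error |
|---|---|---|---|
| 2 | 0 | $1$ | $\Theta(\zeta^2/(\mu N^2))$ |
| 0 | 1 | $1$ | $\Theta(\zeta^2/(\mu N^2))$ |
| 2 | 1 | $\Theta(N)$ | $\Theta(\zeta^2/(\mu N))$ |

Here the tradeoff is essential for every algorithm, and its size is a factor of order $N$.

**Overlapping enclaves.** If every two enclaves meet, then $\vartheta=1$, while $\tau$ can have order $\sqrt N$, as in the grid example of [5]. So the guarantee of Algorithm 3 is not optimal in general.

## VII. Conclusions

We have determined the optimal tradeoff between privacy preservation and Byzantine-robustness for arbitrary networks and collusion patterns, in the range (5). Correlated privacy noise can be verified even when some of its components have no honest holder. We have not determined the optimal error below this range, or whether the general guarantee can be attained under attack at polynomial cost.

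# Supplementary Material

## I. Proof of Theorem 1

Both privacy proofs end with the following calculation. Suppose that in each draw the masks of an enclave $U\ni n$ equal a known vector plus a fresh Gaussian vector, whose precision matrix has diagonal entries at most $3$. Changing one sample of agent $n$ moves $\nabla f_n(x^k)$ by at most $2M/S$. Given the past, iteration $k$ therefore contributes Rényi divergence at most

$$\frac g2\cdot3\cdot\frac{4M^2}{S^2K\sigma^2}=\frac{g\epsilon^2}{2K}.\tag{7}$$

Such bounds add under adaptive composition [16], giving $g\epsilon^2/2$.

### A. Algorithm 2

We first show that the ordered tests determine the joint law.

**Lemma 1.** Let $\nu$ be a probability law on the cube. Suppose $\int\phi\,d\nu=\int\Gamma_U\phi\,d\nu$ for every $U\in\mathcal V$ and every monomial $\phi$ in $(v_{U'})_{U'\le U}$. Then $\nu=\pi$.

*Proof.* Number the enclaves $1,\dots,q$, and write $\nu\psi=\int\psi\,d\nu$. Let $\Pi_j\psi=\mathbb E_\pi[\psi\mid v_{<j}]$. Since $\pi$ has a positive continuous density, $\Pi_j$ and $\Gamma_j$ preserve continuity. By the Stone–Weierstrass theorem, the hypothesis for $j$ extends to all continuous functions of $v_{\le j}$.

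We prove by downward induction that $\nu\psi=\nu\Pi_j\psi$ for all continuous $\psi$. This is trivial for $j=q+1$. Assume it for $j+1$. The function $\Pi_{j+1}\psi$ depends only on $v_{\le j}$, so

$$\nu\psi=\nu\Pi_{j+1}\psi=\nu\Gamma_j\Pi_{j+1}\psi.$$

The Markov kernel $T=\Gamma_j\Pi_{j+1}$ fixes $v_{<j}$, resamples $v_j$, and then resamples $v_{>j}$. It preserves $\pi(\cdot\mid v_{<j})$, and its density in $v_{\ge j}$ is uniformly bounded below. By Doeblin's condition, $T^i\psi\to\Pi_j\psi$ uniformly. Since $\nu\psi=\nu T^i\psi$ for every $i$, the claim holds for $j$.

The case $j=1$ gives $\nu=\pi$. ∎

Fix a small $\eta'>0$. We choose $L,d,m,J$ in this order. In this subsection, constants in $O(\cdot)$ may depend on the network, the collusion pattern, $K$ and $D$. They do not depend on $\eta'$ or on the attack.

**Step 1: The target law.** By Cauchy–Schwarz against $c$, the first term of (2) is at least $(\sum_nz_n)^2/\vartheta$. Also $H\ge\sum_nz_n^2$. A linear form whose square is at most $H$ has variance at most $1$ under $\gamma$. Hence, under $\gamma$,

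$$\mathrm{Cov}(z)\preceq I,\qquad\mathrm{Var}\Big(\sum_{n\in\mathcal N}z_n\Big)\le\vartheta,\qquad\mathrm{Var}\Big(\sum_{n\in\mathcal R}z_n\Big)\le2\vartheta+2b.\tag{8}$$

Choose $L$ so that $\gamma$ gives the cube probability at least $1-\eta'$, for each of the finitely many families $\mathcal V$.

Next choose $d$ so that every law passing all tests (3) is within $\eta'$ of $\pi$ in the Wasserstein distance $W_1$. Such a $d$ exists. Otherwise, counterexamples with $d\to\infty$ would have a weak limit point that contradicts Lemma 1.

**Step 2: Termination.** There are at most $|\mathcal U|+1$ epochs. Each agent accepts at least once in any $J$ consecutive turns, so any $J^N$ consecutive trials include an accepted one.

All $a_n$ are bounded below by some $a_0>0$ that does not depend on $J$. The probability that a non-Byzantine agent is ever forced is therefore at most

$$2mN(|\mathcal U|+1)J^N(1-a_0)^{J-1}.$$

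For any $m$, this is below $\eta'$ when $J$ is large.

**Step 3: Accuracy.** For each accepted trial, consider the list of all copies held by non-Byzantine agents. These lists lie in a fixed cube, and they are determined before the opening bits are drawn.

For a $1$-Lipschitz function vanishing at zero, the difference between its averages on the opened and unopened lists is an average of bounded terms with independent fair signs. Apply Hoeffding's inequality to a finite uniform net of these functions, and take a union bound over epochs. For large $m$, with probability at least $1-\eta'$, the two empirical laws are within $\eta'$ in $W_1$ in every epoch.

In the last epoch, the opened copies agree with the announcements, and $\nu$ passes all tests. On the event just described, we conclude:

> (∗) In a draw, the law of the non-Byzantine copies is within $O(\eta')$ in $W_1$ of the law of consistent copies of $v\sim\pi$.

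Adding independent Gaussian noise of variance $1/N$ turns this into an $O(\eta')$ bound in total variation for the masks. Replacing $\pi$ by $\gamma$ costs another $\eta'$.

Given the setup, the draws are independent and identically distributed. We can therefore couple them, one at a time, with exact Gaussian vectors. By (8), these have covariance at most $2I$, and their sum over $\mathcal R$ has variance at most $2\vartheta+2b+1\le3(\vartheta+b)$. If the event above fails, take the ideal masks to be zero. The total failure probability is $O(\eta')$.

This step places no restriction on what the attack knows.

**Step 4: An uncompromised enclave survives.** Fix $n,C,\mathcal B$ as in Definition 1, and let $U$ be the corresponding enclave. The *extended view* consists of the view of $\mathcal B\cup C$ together with all copies of all $v_{U'}$ with $U'\ne U$.

The vector $v_U$ travels only inside $U$. Until it is opened or used, it affects the extended view only through the votes of members of $U$ in its own trial. Suppose none of these members has been forced. By Bayes' rule, given the extended view, the unused vectors $v_U$ of the accepted trials are independent, with densities proportional to $\prod_{i\in U}a_i$.

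Every term of $H$ that contains $v_U$ is assigned to a member of $U$. Each of these laws is thus a Gaussian restricted to $[-L,L]^U$, with precision matrix

$$\|\tilde u_U\|^2\,\mathbf 1\mathbf 1^\top+2I.\tag{9}$$

Its center is a linear function of the members' copies of the other vectors. If those copies are consistent, the law is exactly the conditional law that defines $\Gamma_U$.

Now condition on the extended view just before $U$ opens. All earlier announcements are fixed. If they disagree, the tests are not run. Otherwise, consider a monomial $\phi$ from (3). Its values on the $m$ opened trials are conditionally independent and lie in $[-1,1]$. By Hoeffding's inequality, their average is within $1/d$ of its conditional mean, except with probability $2e^{-m/(2d^2)}$.

The tests are run only if all announcements agree with the members' copies. In that case, this conditional mean equals $\int\Gamma_U\phi\,d\nu$. The members of $U$ never disagree about $v_U$. A union bound over monomials and epochs, together with Step 2, shows that for large $m$ the enclave $U$ is deleted with probability $O(\eta')$.

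**Step 5: Privacy.** Generate the extended view sequentially, sampling a hidden $v_U$ only when it is needed. Define an ideal experiment by making two changes.

- Stop if $U$ is deleted, a member of $U$ is forced, or a trial is drawn twice.- In a draw, sample $v_U$ from the Gaussian of Step 4 without restricting it to the cube.

The first change has probability $O(\eta')+(KD)^2/m$.

In one draw, the second change costs total variation $\beta$, where $\beta$ is the probability that this Gaussian leaves the cube. The quantity $\beta$ is a Lipschitz function of the non-Byzantine copies, with a constant that does not depend on $L$. Its mean is at most $\eta'$ under $\gamma$, and so at most $\eta'/(1-\eta')$ under $\pi$. By (∗), its mean in the real experiment is $O(\eta')$.

For large $m$, the real and ideal extended views are therefore $O(\eta')$-close in total variation, for every input. In the ideal experiment, the data enter only through Gaussian mechanisms with precision (9). Its diagonal is at most $3$, because $\|\tilde u_U\|\le1$. The extra noise of variance $1/N$ is post-processing, so (7) applies.

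Taking $\eta'$ small proves the theorem for Algorithm 2. ∎

### B. Algorithm 3

There are at most $N^2+1$ epochs. A link between non-Byzantine agents never shows disagreement. For each trial, define the real numbers

$$P=\sum_{n\in\mathcal R}(v_n+v_n'),\qquad\beta=a-P.$$

Let $E$ be the $KD\times m$ matrix of all signs used in the draws.

Choose $m$ polynomial in $N,K,D,\ln(1/\eta)$ and large enough. With probability at least $1-\eta$, the following hold in all epochs.

1. For each $n\in\mathcal R$, on each half of the trials, the mean squares of $v_n$ and $v_n+v_n'$ are at most $2$ and $3$.
2. On the unopened half, the mean squares of $\sum_{n\in\mathcal R}v_n'$ and $P$ are at most $2\tau$ and $3N$.
3. In every trial, $|P|\le\Lambda/4$.
4. The averages of $\beta^2$ on the two halves differ by at most $1$.
5. $EE^\top/m\succeq\frac23I$.

The first three are Gaussian tail bounds. The fourth is Hoeffding's inequality for the opening bits, using $\beta^2\le\Lambda^2$. The fifth follows from Hoeffding's inequality applied to each entry. By the first, no non-Byzantine agent is dropped.

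**Accuracy.** In an opened trial of the last epoch, the keys cancel. Hence $\beta$ is congruent modulo $\Lambda$ to the sum of the $c_n$ over the retained Byzantine agents. Since $|\beta|\le3\Lambda/4$, its absolute value is at most three times that of this sum. Thus $\beta$ has mean square at most $27b^2$ on the opened half, and at most $27b^2+1$ on the unopened half.

On the unopened half, $a=P+\beta$ therefore has root mean square at most

$$\sqrt{3N}+\sqrt{27}\,b+1\le4.5N.$$

So $v_n-a/N$ has root mean square below $6$, and the random signs give the first bound in (4). Moreover,

$$\sum_{n\in\mathcal R}\Big(v_n-\frac aN\Big)=-\sum_{n\in\mathcal R}v_n'-\beta+\frac{|\mathcal B|}Na$$

has mean square $O(\tau+b^2)$, which gives the second bound. If one of the first four events fails, take the ideal masks to be zero.

**Privacy.** Let $U$ be the enclave of $n$ for the given coalition. Stop the experiment if a member of $U$ is dropped or the fifth event fails. This changes the law by at most $\eta$.

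The enclave is connected by links with secret uniform keys. Given the keys on its boundary, its broadcasts in a trial are uniform subject to their sum. An unopened trial therefore reveals at most $\sum_{i\in U}(v_i+v_i')$. Add these totals and the matrix $E$ to the view.

The vectors $(v_i)_{i\in U}$ of the unopened trials are then independent Gaussians with known means. Their covariance $\Sigma$ satisfies

$$\Sigma^{-1}=I+\frac{\mathbf 1\mathbf 1^\top}{\sum_{i\in U}p_i}.$$

The masks of $U$ over all draws have covariance

$$(EE^\top/m)\otimes\Sigma\succeq\tfrac23I\otimes\Sigma.$$

They can thus be written as known vectors, plus independent Gaussians of covariance $\frac23\Sigma$, plus an independent remainder. Reveal the remainder too. The precision $\frac32\Sigma^{-1}$ has diagonal at most $3$, so (7) applies. ∎

## II. Proof of Theorem 2

Privacy follows from Theorem 1. For the learning error, consider any $(V,1/K)$-accurate generator with $V\ge1$. Assumptions 1 and 2 give

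$$\operatorname{diam}\mathcal X\le\frac{2M}\mu,\qquad f(x)-f(x^*)\le\frac{M^2}{2\mu}.$$

We use the weighted gradient inequality of [21].

**Lemma 2.** Let $p^{k+1}=\mathrm{Proj}_{\mathcal X}\big(p^k-\frac2{\lambda(k+1)}d^k\big)$ for arbitrary vectors $d^k$. For all $i\le K$ and $x\in\mathcal X$,

$$\sum_{k\le i}w_k\Big(\langle d^k,p^k-x\rangle-\frac\lambda2\|p^k-x\|^2\Big)\le\frac2{\lambda K^2}\sum_{k\le i}\|d^k\|^2.$$

*Proof.* Projection is nonexpansive, so the $k$-th bracket is at most

$$\frac{\lambda(k-1)}4\|p^k-x\|^2-\frac{\lambda(k+1)}4\|p^{k+1}-x\|^2+\frac{\|d^k\|^2}{\lambda(k+1)}.$$

Multiply by $w_k$ and sum. The first two terms telescope. ∎

**Lemma 3.** For each $n\in\mathcal R$, the ideal masks satisfy $\|\sigma\sqrt Kz_n\|_{(K)}\le r_0$ with probability $1-O(1/K)$.

*Proof.* Put $u^k=\sigma\sqrt Kz_n^k$. By (4), each squared scalar mask has conditional mean at most $36$ and bounded conditional variance. Chebyshev's inequality for martingales gives

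$$\frac1K\Big(\sum_k\|u^k\|^2\Big)^{1/2}\le\sigma\sqrt{54D}\le r_0\tag{10}$$

with probability $1-O(1/K)$. This controls the first term of (1).

For the second term, let $a=r_0/h\le\mu N/60$, and define

$$\psi_k(x)=a\|x-x^k\|^2-\langle u^k,x-x^k\rangle.$$

Run the recursion of Lemma 2 from $p^1=x^1$, with $\lambda=2a$ and $d^k=\nabla\psi_k(p^k)$. Then $\|d^k\|\le\|u^k\|+MN/15$, and $MN/15\le\sigma\sqrt K$. On the event (10), for all $i$ and $x$,

$$\sum_{k\le i}w_k\big(\psi_k(p^k)-\psi_k(x)\big)\le\frac{\sigma^2(\sqrt{54D}+1)^2}a\le\frac{72D\sigma^2}a.$$

Both $p^k$ and $x^k$ are determined before the draws of iteration $k$. By (4) and $Kw_k\le2$, the process

$$\exp\Big(-\frac a{36\sigma^2}\sum_{k\le i}w_k\psi_k(p^k)\Big)$$

is a nonnegative supermartingale. By the maximal inequality, it stays below $K$ with probability at least $1-1/K$. Combining the two bounds gives, for all $i$ and $x$,

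$$-\sum_{k\le i}w_k\psi_k(x)\le\frac{36\sigma^2(2D+\ln K)}a=r_0h.$$

This is the required bound for one sign. Apply the same argument to $-u$. ∎

Let $\mathcal E$ be the event that the real and ideal masks coincide and the bound of Lemma 3 holds for all $n\in\mathcal R$. Its complement has probability $O(N/K)=O((NS)^{-2})$.

**Effect of the attack.** Work on $\mathcal E$. Put $\Delta_n^k=y_n^k-\nabla f(x^k)$ and $Z^k=\sum_{n\in\mathcal R}z_n^k$. Two facts follow directly from (1):

- A sequence whose terms have norm at most $\zeta$ has seminorm at most $\zeta$.
- Replacing the terms of $u$ after time $j$ by zero gives a sequence whose seminorm at time $K$ is $\|u\|_{(j)}$.

By the first fact, $\|\Delta_n\|_{(K)}\le r$ for $n\in\mathcal R$. Hence every removed pair contains a Byzantine agent.

Suppose a Byzantine agent $n$ remains in $A$ after step 3 of iteration $j$. Then fewer than $b$ pairs have been removed, so $n$ passes the test against a remaining non-Byzantine agent. Therefore $\|\Delta_n\|_{(j)}\le3r$.

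Let $A^k$ be the set used in iteration $k$. Since $\sum_{n\in\mathcal R}\Delta_n^k=\sigma\sqrt KZ^k$, we have

$$Ng^k=|A^k|\nabla f(x^k)+\sigma\sqrt KZ^k+e^k,\qquad e^k=\sum_{n\in\mathcal B\cap A^k}\Delta_n^k-\sum_{n\in\mathcal R\setminus A^k}\Delta_n^k.$$

Each Byzantine agent contributes a truncated sequence of seminorm at most $3r$. Each of the at most $b$ removed non-Byzantine agents contributes the difference between a sequence and its truncation, of seminorm at most $2r$. Thus $\|e\|_{(K)}\le5br$.

**Descent.** Define

$$W=\sum_kw_k\|x^k-x^*\|^2,\qquad Y=\frac{\sigma\sqrt K}N\sum_kw_k\langle Z^k,x^k-x^*\rangle.$$

Use $|A^k|\ge N/3$, strong convexity, Jensen's inequality, and Lemma 2 with $\lambda=\mu/6$. They give

$$\frac{f(\hat x)-f(x^*)}3+\frac\mu6W\le\frac\mu{12}W+\frac{12}{\mu K^2}\sum_k\|g^k\|^2+\frac{5br}N\Big(h+\frac Wh\Big)-Y.$$

Since $5br/(Nh)\le\mu/12$, the terms in $W$ can be dropped. The first term of (1) gives

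$$\frac1{K^2}\sum_k\|g^k\|^2\le\frac{3M^2}K+\frac{3\sigma^2}{N^2K}\sum_k\|Z^k\|^2+\frac{75b^2r^2}{N^2}.$$

Define $Z^k$ and $Y$ everywhere by means of the ideal masks. By (4),

$$\mathbb E\|Z^k\|^2\le VD,\qquad\mathbb EY=0,\qquad\mathbb EY^2\le\frac{8V\sigma^2M^2}{\mu^2N^2}.$$

By Cauchy–Schwarz and $M/S\le\sigma$,

$$|\mathbb E[Y\mathbf 1_{\mathcal E}]|=|\mathbb E[Y\mathbf 1_{\mathcal E^c}]|=O\Big(\frac{V\sigma^2}{\mu N^2}\Big).$$

The event $\mathcal E^c$ contributes $O(\sigma^2/(\mu N^2))$ to the learning error. Altogether,

$$\mathbb Ef(\hat x)-f(x^*)=O\Big(\frac{b^2r^2+VD\sigma^2}{\mu N^2}\Big).$$

Substituting the two values of $V$ from Theorem 1 completes the proof. ∎

## III. Proof of Proposition 1

Use Algorithm 2 with $K=1$ and $\eta=\min\{\delta,(2NS)^{-2}\}$. Each agent broadcasts $y_n=\nabla f_n(x)+\sigma z_n$, which is private by Theorem 1.

We aggregate by resilience [22]. For a set $A$ of size $N-b$, let $\bar y_A$ be its mean, and put

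$$\mathrm{res}(A)=\max_{T\subseteq A,\ |T|\le b}\Big\|\sum_{n\in T}(y_n-\bar y_A)\Big\|.$$

Choose $A$ to minimize this quantity. Output the projection of $\bar y_A$ onto the ball of radius $M$.

Fix $A'\subseteq\mathcal R$ of size $N-b$. The set $A\cap A'$ has at least $N/3$ elements and omits at most $b$ elements of each set. Comparing both means with its mean gives

$$\|\bar y_A-\bar y_{A'}\|\le\frac{6\,\mathrm{res}(A')}N.$$

For the ideal masks, each vector $\sum_{n\in T}(z_n-\bar z_{A'})$ is centered Gaussian with covariance at most $2bI$. There are at most $(N+1)^b$ sets $T$. Gaussian concentration and a union bound give

$$\mathbb E\,\mathrm{res}(A')^2=O\big(b^2\zeta^2+\sigma^2b(D+b\ln N)\big).$$

Finally, $\bar y_{A'}$ has bias $O(b\zeta/N)$ and total variance $O((\vartheta+b)D\sigma^2/N^2)$. Failure of the coupling adds at most $4M^2\eta$. ∎

## IV. Proof of Theorem 3

The quadratic cost satisfies Assumptions 1 and 2. Its excess cost is $\frac\mu2\|\hat x-x^*\|^2$, where $x^*$ is the mean of the non-Byzantine samples.

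**The heterogeneity term.** Let $b$ agents hold only copies of $\frac\zeta{2\mu}e_1$, and let the others hold only copies of its negative. Let everyone follow the algorithm. The execution is the same whether those $b$ agents count as Byzantine or not. The two minimizers are $b\zeta/(\mu N)$ apart, so in one of the two cases the error is at least $b^2\zeta^2/(8\mu N^2)$.

**One private dataset.** Put $q=\lfloor\sqrt D/\epsilon\rfloor$, so that $\sqrt D/(2\epsilon)\le q\le S$. Let $X$ be uniform on $\{\pm D^{-1/2}\}^D$. Consider the dataset with $q$ copies of $\frac M{2\mu}X$ and $S-q$ zeros.

**Lemma 4.** For some $\delta_0(\epsilon,D)>0$, every $(\epsilon,\delta_0)$-private estimator $\hat X$ computed from this dataset satisfies $\mathbb E\|\hat X-X\|^2\ge1/14$.

*Proof.* First let $\delta=0$. By group privacy [16], changing $q$ samples gives Kullback–Leibler divergence at most $q^2\epsilon^2/2\le D/2$. Comparing with the all-zero dataset yields $I(X;\hat X)\le D/2$.

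A sign with variance $v$ has entropy at most $\sqrt v\ln2$. Apply this to each coordinate of $\sqrt DX$ given $\hat X$, and use Jensen's inequality:

$$D\ln2-\frac D2\le D\ln2\,\big(\mathbb E\|\hat X-X\|^2\big)^{1/2}.$$

The risk is therefore at least $(1-1/(2\ln2))^2>1/14$.

Now suppose that estimators with $\delta\to0$ had risk below $1/14$. Project them onto the unit ball. Consider the finitely many datasets whose first $q$ samples are zero or possible values of $\frac M{2\mu}X$, and whose other samples are zero. Along a subsequence, the output laws on all these datasets converge weakly. Rényi divergence is weakly lower semicontinuous [23], so the limit is $(\epsilon,0)$-private on these datasets. Its risk is at most $1/14$, a contradiction. ∎

**The network.** Give the agents independent datasets of this form, with vectors $X_n$. The heterogeneity is at most $Mq/S\le\zeta$. Run the algorithm without an attack, and put

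$$e=\sum_nX_n-\frac{2\mu SN}{Mq}\,\hat x.$$

Let $\omega_n$ denote the data and private randomness of agent $n$. For an enclave $U$, let $T_U$ consist of the public transcript and the messages on links between $U$ and its complement.

Given $T_U$, the variables $\omega_U$ and $\omega_{U^c}$ are independent. This follows by induction on messages: each is either fresh public randomness, or a function of one side and the earlier transcript. Define

$$G_U=\sum_{n\in U}\big(X_n-\mathbb E[X_n\mid T_U]\big).$$

In the Hilbert space of square-integrable random vectors, $G_U$ is orthogonal to every function of $(T_U,\omega_{U^c})$. We record three facts.

1. If $U'\cap U=\emptyset$, then $(T_U,\omega_{U^c})$ determines the views of all agents in $U'$. Hence $G_U\perp G_{U'}$.
2. The output is public, so $e-G_U$ is a function of $(T_U,\omega_{U^c})$. Hence $\langle e,G_U\rangle=\|G_U\|^2$.
3. Suppose $U$ arises from $n,B,C$. Then $T_U$ is part of the view of $B\cup C$, and following the algorithm is an admissible attack for $B$. So $T_U$ is private for agent $n$ when the other datasets are fixed. Conditioning on those datasets can only reduce variance, and Lemma 4 gives $\|G_U\|^2\ge1/14$.

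Therefore $u_U=G_U/\|G_U\|$ and $c=\sqrt{14}\,e$ are feasible in Definition 2, and $\mathbb E\|e\|^2\ge\vartheta/14$. Averaged over these datasets, the learning error is

$$\frac\mu2\Big(\frac{Mq}{2\mu SN}\Big)^2\mathbb E\|e\|^2\ge\frac{\vartheta DM^2}{448\,\mu N^2S^2\epsilon^2}.$$

Some fixed choice of datasets attains at least this average. ∎
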